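\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\OP}{O_{\mathbf{P}}}
\newcommand{\oP}{o_{\mathbf{P}}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\est}{\widehat{\gamma}_{1,k}^{(\bullet)}(\beta)}

\begin{document}

\begin{center}
{\large Asymptotic Normality of Weighted Tail Index Estimators under Right Censorship: A Short Proof Based on the Hazard Plot}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent Necir, Guesmia and Meraghni (2025) introduced weighted Kaplan-Meier and Nelson-Aalen estimators of the tail index of censored Pareto-type data, and stated their consistency and asymptotic normality for every censoring proportion and every tuning parameter $\beta>1$. We give a short proof that uses no empirical process theory. Up to a negligible error, each estimator is a normalized Laplace transform of the hazard plot of the largest observations, and that plot differs from a straight line by a martingale and a bias term. Dominated convergence and the ordinary martingale central limit theorem then give the result, including the representation by Wiener processes (with two misprints corrected). The argument needs no rate of convergence for the estimated censoring proportion. It yields consistency for all $\beta>0$ and asymptotic normality for all $\beta>1/2$.
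\bigskip

\noindent\textbf{Keywords and phrases:} Hazard plot; Martingale; Random censoring; Tail index.

\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62G20; 62N02.

\section{\textbf{Introduction}}\label{sec1}

\noindent Let $X$ and $C$ be independent random variables (rv's) with continuous cumulative distribution functions (cdf's) $F$ and $G$. The data are $n$ independent copies $(Z_j,\delta_j)$ of $Z:=\min(X,C)$ and $\delta:=\mathbb{I}_{\{X\leq C\}}$, all defined on a probability space $(\Omega,\mathcal{A},\PP)$. The tails $\Fb:=1-F$ and $\Gb:=1-G$ are of Pareto type: there are $\gamma_1,\gamma_2>0$ such that, for all $x>0$,
\begin{equation}
\lim_{z\rightarrow\infty}\frac{\Fb(zx)}{\Fb(z)}=x^{-1/\gamma_1}\quad\text{and}\quad\lim_{z\rightarrow\infty}\frac{\Gb(zx)}{\Gb(z)}=x^{-1/\gamma_2}. \label{RV}
\end{equation}
The cdf $H$ of $Z$ then has tail $\Hb=\Fb\,\Gb$ and tail index $\gamma:=p\gamma_1$, where $p:=\gamma_2/(\gamma_1+\gamma_2)$ is the limiting proportion of uncensored extremes. We write $V_i:=Z_{n-i+1:n}$ for the $i$-th largest observation and $\Delta_i:=\delta_{[n-i+1:n]}$ for its censoring indicator.

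To estimate $\gamma_1$, Einmahl et al. (2008) divided the estimator of Hill (1975) by $\widehat{p}_k:=k^{-1}\sum_{i=1}^k\Delta_i$. Worms and Worms (2014) integrated the log-excesses against the Kaplan-Meier estimator instead, and Meraghni et al. (2025) did so with the Nelson-Aalen estimator. The Gaussian theory of these two integrals requires $p>1/2$. Beirlant et al. (2019) reached stronger censoring through a Box-Cox transform, whose admissible parameters depend on $p$ and $\gamma_1$. To cover all $p\in(0,1)$ at once, Necir et al. (2025) proposed
\begin{equation}
\est:=a_n^2\sum_{i=1}^k\frac{\Delta_i}{i}\,\rho_i^{a_n}\log\frac{V_i}{V_{k+1}},\qquad a_n:=\frac{\beta}{\widehat{p}_k}, \label{estimator}
\end{equation}
where, according as $\bullet$ stands for Nelson-Aalen or Kaplan-Meier,
\begin{equation}
\rho_i:=\prod_{j=i+1}^k e^{-\Delta_j/j}\qquad\text{or}\qquad\rho_i:=\prod_{j=i+1}^k\Big(1-\frac{\Delta_j}{j}\Big). \label{rho}
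\end{equation}
With right-continuous survival estimators the products start at $j=i$. We allow all four versions. The estimator may be defined arbitrarily when $\widehat{p}_k=0$ or $V_{k+1}\leq0$.

The argument of Necir et al. (2025) starts from the Gaussian approximation of the Nelson-Aalen tail process in Meraghni et al. (2025), which rests on weighted approximations of the uniform empirical process. It continues with Taylor expansions in the survival ratio and in the exponent $a_n$. It also uses the bound $\sqrt{k}(\widehat{p}_k-p)=\OP(1)$, which is not among the hypotheses. The closest later work is Necir et al. (2026). There the Nelson-Aalen version is truncated, a second-order condition is imposed on $G$ to secure that bound, and the proof combines a weighted empirical coupling with martingale estimates and a dyadic decomposition. Related limit theorems for tail product-limit estimators are in Bladt and Rodionov (2023), Bladt and {\O}hlenschl{\ae}ger (2024) and Necir (2026).

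We avoid these steps by taking the estimated cumulative hazard as the variable of integration. Let $Q_n(u)$ be the log-excess at which the Nelson-Aalen hazard, accumulated from $V_{k+1}$, reaches the level $u$. Its graph is the hazard plot of Nelson (1972), and it is close to the line $\gamma_1u$. On this scale the random weight $\rho_i$ is essentially $e^{-u}$. Moreover,
\begin{equation}
\alpha^2\int_0^\infty e^{-\alpha u}u\,du=1\quad\text{for every }\alpha>0, \label{one}
\end{equation}
and in particular for $\alpha=a_n$. Up to a discretization error, $\est-\gamma_1$ therefore equals
\[
a_n^2\int_0^\infty e^{-a_nu}\{Q_n(u)-\gamma_1u\}\,du .
\]
This expression is already linear and already centred, so nothing has to be expanded and $a_n$ matters only through its limit. It is enough to study the integrand at each fixed $u$ and to bound it crudely.

The ingredients are classical. The martingale structure of the Nelson-Aalen estimator is due to Aalen (1978); see also Gill (1980). We need it only at the order statistics, where it is a censored form of the representation of R\'{e}nyi (1953). For random time changes of counting processes, see Aalen and Hoem (1978). For tail index estimators as slopes of quantile plots, see Beirlant et al. (1996) and Kratz and Resnick (1996).

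Section \ref{sec2} contains the two theorems and Section \ref{sec3} their proofs. Three auxiliary propositions are proved in Section \ref{secA}, where we also state the textbook results that we use.

\section{\textbf{Main results}}\label{sec2}

\begin{theorem}\label{th1}
Suppose that \eqref{RV} holds and that the integers $k=k_n$ satisfy $k\rightarrow\infty$ and $k/n\rightarrow0$. Then $\est\toP\gamma_1$ for every $\beta>0$.
\end{theorem}

\noindent For the limit law we need the usual second-order condition, on $F$ only: for all $x>0$,
\begin{equation}
\lim_{z\rightarrow\infty}\frac{\Fb(zx)/\Fb(z)-x^{-1/\gamma_1}}{A_1(z)}=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1}. \label{SO}
\end{equation}
Here $\tau_1\leq0$, the function $A_1$ tends to zero and has constant sign near infinity, and $|A_1|$ is regularly varying. Quotients by $\tau_1$ are defined by continuity when $\tau_1=0$. We put $h:=\inf\{z:H(z)\geq1-k/n\}$, $q:=1-p$ and $\theta:=\PP(\delta=1)\in(0,1)$. We also fix any numbers $\kappa_n$ with $0<\kappa_n\leq\min\{\theta/p,(1-\theta)/q\}$, for instance $\kappa_n=k/n$ for large $n$.

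\begin{theorem}\label{th2}
Under the assumptions of Theorem \ref{th1}, suppose that \eqref{SO} holds and that $\sqrt{k}A_1(h)=O(1)$. Then $(\Omega,\mathcal{A},\PP)$ carries standard Wiener processes $\{W_n(s);\,0\leq s\leq1\}$ such that, for every $\beta>1/2$,
\begin{equation}
\sqrt{k}\big(\est-\gamma_1\big)=\gamma_1N_n(\beta)+\frac{\beta}{\beta-p\tau_1}\sqrt{k}A_1(h)+\oP(1), \label{rep}
\end{equation}
where
\begin{equation}
N_n(\beta):=\frac{\beta(p+\beta-1)}{p}\int_0^1s^{\beta-2}\WW_{n,1}(s)\,ds-\frac{\beta}{p}\WW_{n,1}(1)+\beta\int_0^1s^{\beta-2}\WW_{n,2}(s)\,ds \label{Nn}
\end{equation}
is built from the two independent centred Gaussian processes
\[
\WW_{n,1}(s):=\frac{W_n(\theta)-W_n(\theta-p\kappa_ns)}{\sqrt{\kappa_n}},\qquad\WW_{n,2}(s):=\frac{W_n(1)-W_n(1-q\kappa_ns)}{\sqrt{\kappa_n}}.
\]
If $\sqrt{k}A_1(h)\rightarrow\lambda\in\mathbb{R}$, then
\begin{equation}
\sqrt{k}\big(\est-\gamma_1\big)\overset{\mathcal{D}}{\rightarrow}\mathcal{N}\Big(\frac{\lambda\beta}{\beta-p\tau_1},\ \frac{\gamma_1^2}{p}\,\frac{\beta^2}{2\beta-1}\Big). \label{normal}
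\end{equation}
\end{theorem}

\begin{remark}
For $\beta>1$, these are Theorems 2.1 and 2.2 of Necir et al. (2025), with two necessary corrections, both of which also appear in Necir et al. (2026). First, the term in $\WW_{n,1}(1)$ is printed there with a plus sign. This would add $4\beta(\beta-q)/p$ to the variance of $N_n(\beta)$ and contradict \eqref{normal}. Second, the two processes are printed with $\kappa_n=1$. They are then defined on $[0,1]$ and independent only if $\theta=p$, and in that case our statement allows $\kappa_n=1$.
\end{remark}

\begin{remark}
The proofs use nothing about $a_n$ except that $a_n\toP\beta/p$. Any consistent estimator of $p$ may therefore replace $\widehat{p}_k$, however slowly it converges. Taking $a_n=1$ and $\beta=p$ shows that the unweighted Kaplan-Meier and Nelson-Aalen integrals are consistent for all $p\in(0,1)$, and recovers their asymptotic normality for $p>1/2$.
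\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\noindent For random functions of $u>0$ or of $1\leq i\leq k$, we write $f_n\lesssim g_n$ if, with probability tending to one, $|f_n|\leq K_ng_n$ everywhere, for some rv's $K_n=\OP(1)$. Similarly, the terms $\OP(1)$ and $\oP(1)$ never depend on $u$ or $i$. Dominated convergence is used in the following form:
\begin{equation}
f_n(u)\toP0\text{ for each }u\ \text{ and }\ f_n\lesssim g\in L^1(0,\infty)\quad\Longrightarrow\quad\int_0^\infty|f_n|\toP0. \label{DC}
\end{equation}
This holds because $\EE\int_0^\infty\min(|f_n|,Kg)\rightarrow0$ for every constant $K$.

Put $a:=\beta/p$ and $t:=V_{k+1}$. Since $\Hb(t)$ is the $(k+1)$-th smallest of $n$ independent uniform rv's and $\Hb(h)=k/n$, we have $\Hb(t)/\Hb(h)\toP1$. The monotonicity and regular variation of $\Hb$ give $t/h\toP1$, and so $t\toP\infty$. For $1\leq i\leq k+1$, define the log-excess, the true and estimated cumulative hazards, and their difference:
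\[
x_i:=\log\frac{V_i}{t},\qquad y_i:=\log\frac{\Fb(t)}{\Fb(V_i)},\qquad L_i:=\sum_{j=i}^k\frac{\Delta_j}{j},\qquad D_i:=y_i-L_i .
\]
Then
\begin{equation}
D_i=\sum_{j=i}^k\frac{m_j}{j},\quad\text{where}\quad m_j:=j\log\frac{\Fb(V_{j+1})}{\Fb(V_j)}-\Delta_j, \label{mart}
\end{equation}
and $m_k,m_{k-1},\dots,m_1$ are martingale differences by Proposition \ref{p1}.

We now change variables. Let $I=I(u)$ equal $i$ on the interval $(L_{i+1},L_i]$, $1\leq i\leq k$, and let $I(u):=1$ for $u>L_1$. Thus $u\mapsto x_{I(u)}$ is the hazard plot. The $i$-th interval has length $\Delta_i/i$, so for any function $f$,
\begin{equation}
\sum_{i=1}^k\frac{\Delta_i}{i}f(i)=\int_0^{L_1}f(I)\,du. \label{change}
\end{equation}
Considering $u\leq L_1$ and $u>L_1$ in turn, we also see that
\begin{equation}
L_I\leq u+1\quad\text{and}\quad|L_I-u|\leq(1+u)/I,\qquad u>0. \label{LI}
\end{equation}
Proposition \ref{p2} deduces from this that $I/k\toP e^{-u/p}$, $x_I\toP\gamma_1u$ and $a_n\toP a$. In particular,
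\begin{equation}
a_n^2e^{-a_nu}\lesssim e^{-a'u}\quad\text{for every }a'<a. \label{kernel}
\end{equation}

Applying \eqref{change} to \eqref{estimator} gives the exact formula
\begin{equation}
\est=a_n^2\int_0^\infty e^{-a_nu}\,\omega(u)\,x_I\,du,\qquad\omega(u):=(\rho_Ie^u)^{a_n}\mathbb{I}_{\{u\leq L_1\}}. \label{Laplace}
\end{equation}
The factor $\omega$ is close to one. Indeed, $1-z^2\leq(1-z)e^z\leq1$ on $[0,1]$ and $\prod_{j\geq i}(1-j^{-2})=1-1/i$, so all four versions of \eqref{rho} satisfy
\[
(1-1/i)e^{-L_i}\leq\rho_i\leq e^{-L_{i+1}}.
\]
Hence $(1-1/I)e^{-1/I}\leq\rho_Ie^u\leq e^{1/I}$ for $u\leq L_1$. For $u>L_1$ we have $\omega=0$ and $I=1$. As $a_n=\OP(1)$, we conclude that
\begin{equation}
\omega(u)-1\lesssim1/I. \label{omega}
\end{equation}
The choice between Kaplan-Meier and Nelson-Aalen plays no further role.

\subsection{\textbf{Proof} of Theorem \ref{th1}}
By \eqref{omega} and Proposition \ref{p2}, $\omega(u)x_I\toP\gamma_1u$ for each $u$, and $\omega(u)x_I\lesssim1+u$. By \eqref{kernel} and \eqref{DC}, the expression \eqref{Laplace} converges in probability to $a^2\int_0^\infty e^{-au}\gamma_1u\,du=\gamma_1$. \qed

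\subsection{\textbf{Proof} of Theorem \ref{th2}}
Since $\beta>1/2$, we can fix $c>1/p$ and $1/2<\eta<1$ with $c\eta<a$. By \eqref{Laplace} and \eqref{one},
\[
\est-\gamma_1=a_n^2\int_0^\infty e^{-a_nu}\big\{R(u)+(x_I-\gamma_1y_I)+\gamma_1D_I\big\}\,du=:T_{n1}+T_{n2}+T_{n3},
\]
where $R(u):=(\omega(u)-1)x_I+\gamma_1(L_I-u)$.
\medskip

\noindent\textbf{The discretization error.} By \eqref{LI}, \eqref{omega} and Proposition \ref{p2}(i),
\[
R(u)\lesssim(1+u)/I\leq(1+u)I^{-\eta}\lesssim k^{-\eta}(1+u)e^{c\eta u}.
\]
In view of \eqref{kernel}, $\sqrt{k}\,T_{n1}=\OP(k^{1/2-\eta})=\oP(1)$.
\medskip

\noindent\textbf{The bias.} Let $\ell(z):=\log z+\gamma_1\log\Fb(z)$, so that $x_i-\gamma_1y_i=\ell(te^{x_i})-\ell(t)$. Taking logarithms in \eqref{SO} gives, for every real $x$,
\[
\lim_{z\rightarrow\infty}\frac{\ell(ze^x)-\ell(z)}{A_1(z)}=\frac{e^{\tau_1x/\gamma_1}-1}{\tau_1}.
\]
Let $\epsilon>0$. By Drees's inequality (B) of Section \ref{secA}, the error in this limit is at most $\epsilon e^{\epsilon x}$ for all $x\geq0$ once $z$ is large. For $x\geq0$ the limit itself lies in $[0,x/\gamma_1]$. Take $z=t$ and $x=x_I$, and note that $A_1(t)/A_1(h)\toP1$. By Proposition \ref{p2}, the ratio $(x_I-\gamma_1y_I)/A_1(h)$ tends in probability to $(e^{\tau_1u}-1)/\tau_1$ for each $u$, and it is $\lesssim e^{2\gamma_1\epsilon u}$. Choosing $2\gamma_1\epsilon<a$, we get from \eqref{kernel} and \eqref{DC} that
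\[
\frac{T_{n2}}{A_1(h)}\toP a^2\int_0^\infty e^{-au}\,\frac{e^{\tau_1u}-1}{\tau_1}\,du=\frac{a}{a-\tau_1}=\frac{\beta}{\beta-p\tau_1}.
\]

\noindent\textbf{The martingale term.} We replace $I$ by the nonrandom index $J=J(u):=\lceil ke^{-u/p}\rceil$, by the argument of Anscombe (1952). Fix $u$, put $s:=e^{-u/p}$ and let $0<\epsilon<s$. With probability tending to one, both $I$ and $J$ lie in the window $\{i\leq k:|i/k-s|\leq\epsilon\}$. By Doob's inequality and $\EE m_j^2\leq1$, the oscillation of $\sqrt{k}D_i$ over this window has second moment at most
\[
16k\sum_{|j/k-s|\leq\epsilon}j^{-2}\leq\frac{32\epsilon+16/k}{(s-\epsilon)^2}.
\]
As $\epsilon$ is arbitrary, $\sqrt{k}(D_I-D_J)\toP0$. Moreover, $\sqrt{k}(|D_I|+|D_J|)\lesssim e^{c\eta u}$ by Propositions \ref{p1}(ii) and \ref{p2}(i). Hence \eqref{DC} applies to $\sqrt{k}(a_n^2e^{-a_nu}D_I-a^2e^{-au}D_J)$, and $\sqrt{k}\,T_{n3}=\gamma_1S_n(\beta)+\oP(1)$, where
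\[
S_n(\beta):=\sqrt{k}\,a^2\int_0^\infty e^{-au}D_J\,du=\sum_{i=1}^kw_i(\beta)m_i,\qquad w_i(\beta):=\frac{\beta}{p\sqrt{k}}\Big(\frac{i}{k}\Big)^{\beta-1}.
\]
The second equality follows from \eqref{mart}, because $J\leq i$ exactly when $u\geq p\log(k/i)$. Adding the three terms, we obtain
\begin{equation}
\sqrt{k}\big(\est-\gamma_1\big)=\gamma_1S_n(\beta)+\frac{\beta}{\beta-p\tau_1}\sqrt{k}A_1(h)+\oP(1). \label{linear}
\end{equation}

\noindent\textbf{The limit law.} For $\beta>1/2$, the Riemann sum $\sum_iw_i(\beta)^2$ is bounded and $\max_iw_i(\beta)\rightarrow0$, so $\sum_iw_i(\beta)^4\rightarrow0$. Let $\beta,\beta'>1/2$ and $b:=\beta+\beta'-1$. Proposition \ref{p2}(iii) gives
\begin{equation}
\sum_{i=1}^kw_i(\beta)w_i(\beta')\Delta_i\toP\frac{\beta\beta'}{pb}. \label{cov}
\end{equation}
By Proposition \ref{p1}(i), replacing each $\Delta_i$ by the conditional variance of $m_i$ changes this sum by a martingale whose variance is at most $\sum_iw_i(\beta)^2w_i(\beta')^2\rightarrow0$. The $m_i$ have bounded fourth moments, so the central limit theorem (C) of Section \ref{secA} applies to every finite linear combination of the $S_n(\beta)$. Thus the finite-dimensional laws of $S_n$ converge to centred Gaussian laws with covariance $\beta\beta'/(pb)$. Together with \eqref{linear}, this proves \eqref{normal}.
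\medskip

\noindent\textbf{The Wiener processes.} We first check that $N_n$ has this covariance, whichever Wiener process $W_n$ is used. The processes $\WW_{n,1}$ and $\WW_{n,2}$ involve increments on $[0,\theta]$ and $[\theta,1]$ respectively. They are therefore independent, with covariances $p\min(s,s')$ and $q\min(s,s')$. The integrals in \eqref{Nn} converge absolutely almost surely, since $\int_0^1s^{\beta-3/2}ds<\infty$. From
\[
\beta\beta'\int_0^1\!\!\int_0^1s^{\beta-2}r^{\beta'-2}\min(s,r)\,ds\,dr=\frac{b+1}{b}\quad\text{and}\quad\beta\int_0^1s^{\beta-1}ds=1
\]
we get
\begin{align*}
p\,\EE[N_n(\beta)N_n(\beta')]&=\{(\beta-q)(\beta'-q)+pq\}\frac{b+1}{b}-\beta'(\beta-q)-\beta(\beta'-q)+\beta\beta'\\
&=(\beta\beta'-qb)\frac{b+1}{b}-\beta\beta'+q(b+1)=\frac{\beta\beta'}{b}.
\end{align*}
Restrict $\beta$ to the rationals in $(1/2,\infty)$. Then $S_n$ is a random element of $\mathbb{R}^{\mathbb{N}}$ that converges in distribution to the law of $N_n$, and this law does not depend on $n$. Proposition \ref{p3} provides Wiener processes $W_n$ such that $S_n(\beta)-N_n(\beta)\toP0$ for all rational $\beta>1/2$. This extends to real $\beta>1/2$, because the second moments of $S_n(\beta)-S_n(\beta')$ and $N_n(\beta)-N_n(\beta')$ have upper limits at most
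\[
p^{-2}\int_0^1\big(\beta s^{\beta-1}-\beta's^{\beta'-1}\big)^2ds,
\]
which tends to zero as $\beta'\rightarrow\beta$. Now \eqref{rep} follows from \eqref{linear}. \qed

\begin{remark}
The truncated estimator of Necir et al. (2026) omits the terms $i<r_n$ from \eqref{estimator}. Since $\mathbb{I}_{\{I<r_n\}}\leq(r_n/I)^b\lesssim(r_n/k)^be^{cbu}$ for any $c>1/p$, these terms contribute $\OP((r_n/k)^b)$ to \eqref{Laplace}, for every $0<b<\beta$. Theorem \ref{th2} therefore holds for that estimator as soon as $\sqrt{k}(r_n/k)^b\rightarrow0$ for one such $b$, with no second-order condition on $G$.
\end{remark}

\bigskip
\noindent\textbf{Conclusion}\smallskip

\noindent Writing the estimator in the form \eqref{Laplace} removes the main technical steps of the earlier proofs.
\begin{itemize}
\item Doob's inequality and a central limit theorem for a weighted sum replace the uniform Gaussian approximation of the tail product-limit process.
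\item Identity \eqref{one} absorbs the random exponent, so no rate for $\widehat{p}_k$ is needed.
\item The bound \eqref{omega} handles the Kaplan-Meier and Nelson-Aalen versions together, up to the largest observation and without truncation.
\item The argument covers every $\beta>1/2$, which is the whole range on which the variance integral $\int_0^1s^{2\beta-2}ds$ is finite.
\end{itemize}

\section{\textbf{Appendix A}}\label{secA}

\noindent Besides Doob's inequality $\EE\max_{j\leq r}M_j^2\leq4\EE M_r^2$ for a martingale $M$, we use three textbook results.
\begin{itemize}
\item[(A)] \emph{Potter's bounds} (de Haan and Ferreira, 2006, Proposition B.1.9). Let $f$ be regularly varying with index $\alpha$ and let $\epsilon>0$. Then $|\log(f(ze^x)/f(z))-\alpha x|\leq\epsilon(1+x)$ for all large $z$ and all $x\geq0$.
\item[(B)] \emph{Drees's inequality} (ibid., Theorem B.2.18). Let $f$ be measurable, let $A$ have constant sign near infinity and let $\tau\leq0$. Suppose that $(f(ze^x)-f(z))/A(z)\rightarrow(e^{\tau x}-1)/\tau$ as $z\rightarrow\infty$, for every real $x$. Then, for each $\epsilon>0$, the two sides differ by at most $\epsilon e^{\epsilon x}$ for all large $z$ and all $x\geq0$.
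\item[(C)] \emph{Martingale central limit theorem} (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Consider an array of martingale differences. If the row sums of the conditional variances tend in probability to a constant $\sigma^2$, and the row sums of the fourth moments tend to zero, then the row sums converge in distribution to $\mathcal{N}(0,\sigma^2)$.
\end{itemize}
We assume the conditions of Theorem \ref{th1} and keep the notation of Section \ref{sec3}. The $\sigma$-fields $\mathcal{F}_i:=\sigma\{(V_j,\Delta_j):i\leq j\leq n\}$ increase as $i$ decreases. The analogues of $y_i$ and $D_i$ for the cdf $H$ are
\[
y_i^*:=\log\frac{\Hb(t)}{\Hb(V_i)}\quad\text{and}\quad D_i^*:=y_i^*-\sum_{j=i}^k\frac1j .
\]

\begin{proposition}\label{p1}
(i) For $1\leq i\leq k$, we have
\[
\EE[m_i\mid\mathcal{F}_{i+1}]=0,\qquad\EE[m_i^2\mid\mathcal{F}_{i+1}]=\EE[\Delta_i\mid\mathcal{F}_{i+1}]\leq1,\qquad\EE m_i^4\leq25.
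\]
(ii) We have $D_i\lesssim1$, and $\sqrt{k}D_i\lesssim(k/i)^\eta$ for every $\eta>1/2$. The same bounds hold for $D_i^*$.
\end{proposition}

\begin{proof}
(i) Condition on $\mathcal{F}_{i+1}$ and let $v:=V_{i+1}$. The $i$ largest observations, with their indicators, form an ordered sample from the law of $(Z,\delta)$ given $Z>v$. Conditioning on $\{Z>v\}=\{X>v,C>v\}$ keeps $X$ and $C$ independent. So $(V_i,\Delta_i)$ is distributed as $(\min(X',C'),\mathbb{I}_{\{X'\leq C'\}})$, where $X'$ and $C'$ are independent with tails $(\Fb/\Fb(v))^i$ and $(\Gb/\Gb(v))^i$ on $[v,\infty)$.

The nondecreasing map $z\mapsto i\log(\Fb(v)/\Fb(z))$ sends $X'$ to a standard exponential rv $\xi$, and $C'$ to an independent rv $\zeta$. Since $\xi\neq\zeta$ almost surely, we may take $\Delta_i=\mathbb{I}_{\{\xi\leq\zeta\}}$ and $m_i=\min(\xi,\zeta)-\Delta_i$. Given $\zeta$, the first two moments of $m_i$ are
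\[
\int_0^\zeta(z-1)e^{-z}dz+\zeta e^{-\zeta}=0\quad\text{and}\quad\int_0^\zeta(z-1)^2e^{-z}dz+\zeta^2e^{-\zeta}=1-e^{-\zeta},
\]
and the latter equals $\PP(\xi\leq\zeta\mid\zeta)$. Finally, $m_i^4\leq1+\xi^4$.

(ii) We follow H\'{a}jek and R\'{e}nyi (1955). For $\eta\geq0$, consider the martingale $M_i:=\sum_{j=i}^k(j/k)^\eta m_j/j$, run from $i=k$ down to $i=1$. Summation by parts in $D_i=\sum_{j=i}^k(k/j)^\eta(M_j-M_{j+1})$ gives $|D_i|\leq2(k/i)^\eta\max_j|M_j|$. By Doob's inequality,
\[
\EE\max_jM_j^2\leq4k^{-2\eta}\sum_{j=1}^kj^{2\eta-2},
\]
which is $O(1)$ for $\eta=0$ and $O(1/k)$ for $\eta>1/2$. For $D_i^*$, replace $m_j$ by $j\log(\Hb(V_{j+1})/\Hb(V_j))-1$. Given $\mathcal{F}_{j+1}$, the rv $V_j$ has tail $(\Hb/\Hb(V_{j+1}))^j$, so this is a centred standard exponential rv and the same argument applies.
\end{proof}

\begin{proposition}\label{p2}
(i) For every $c>1/p$ we have $k/I\lesssim e^{cu}$. With probability tending to one, $0\leq x_I\leq2\gamma_1u+\OP(1)$ for all $u>0$.

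\noindent(ii) For each $u>0$, we have $I/k\toP e^{-u/p}$ and $x_I\toP\gamma_1u$.

\noindent(iii) For each $b>0$, we have $\sum_{i=1}^k(i/k)^b\Delta_i/i\toP p/b$. In particular, $\widehat{p}_k\toP p$.
\end{proposition}

\begin{proof}
Apply (A) to $\Fb$ and $\Hb$ at $z=t$. Uniformly in $i$, both $|y_i-x_i/\gamma_1|$ and $|y_i^*-x_i/\gamma|$ are at most $\oP(1)(1+x_i)$. The first bound implies $1+x_i\lesssim1+y_i$. Since $\gamma=p\gamma_1$ and $0\leq\sum_{j=i}^k1/j-\log(k/i)\leq1/i$, we obtain
\begin{equation}
\begin{split}
|x_I-\gamma_1y_I|&\leq\oP(1)(1+y_I),\\
|\log(k/I)-y_I/p|&\leq\oP(1)(1+y_I)+|D_I^*|+1/I.
\end{split}\label{Potter}
\end{equation}
By \eqref{LI} and Proposition \ref{p1}(ii), $y_I=L_I+D_I\leq u+\OP(1)$ and $D_I^*\lesssim1$. Inserting these bounds in \eqref{Potter} gives (i).

Now fix $u$. By (i), $k/I$ is bounded in probability. Hence $I\toP\infty$, and $D_I$ and $D_I^*$ tend to zero in probability by Proposition \ref{p1}(ii). Then $y_I\toP u$ by \eqref{LI}, and (ii) follows from \eqref{Potter}.

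By \eqref{change}, the sum in (iii) equals $\int_0^\infty(I/k)^b\,\mathbb{I}_{\{u\leq L_1\}}du$. As $I>1$ implies $u\leq L_1$, the integrand tends in probability to $e^{-bu/p}$. It is at most $e^{b(1-u)}$, because $u\leq L_I\leq1+\log(k/I)$ when $u\leq L_1$. So (iii) follows from \eqref{DC}.
\end{proof}

\noindent The last proposition is needed only to express the limit through Wiener processes on the original space. It is a variant of Skorohod's partition construction; see Berti et al. (2007) for representations on a given probability space.

\begin{proposition}\label{p3}
Let $Y_n$ be random elements of a Polish space $(\mathbb{S},d)$, defined on $(\Omega,\mathcal{A},\PP)$ and converging in distribution to a law $\mu$. Let $\Phi_n:C[0,1]\rightarrow\mathbb{S}$ be Borel maps that send Wiener measure to $\mu$. Then there are standard Wiener processes $W_n$ on $(\Omega,\mathcal{A},\PP)$ with $d(Y_n,\Phi_n(W_n))\toP0$.
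\end{proposition}

\begin{proof}
The space $\Omega$ is atomless, since $X$ has a continuous cdf. Each event of positive probability thus carries a uniform rv. It therefore has subsets of every smaller probability, and it carries a random element of $C[0,1]$ with any prescribed conditional law.

Fix $\epsilon>0$. Partition $\mathbb{S}$ into $\mu$-continuity sets $B_0,\dots,B_r$, where $\mu(B_0)\leq\epsilon$ and the other sets have diameter at most $\epsilon$. Choose a subset of each event $\{Y_n\in B_l\}$ with probability $\min\{\PP(Y_n\in B_l),\mu(B_l)\}$. Enlarge these subsets to a partition $\Omega_0,\dots,\Omega_r$ of $\Omega$ with $\PP(\Omega_l)=\mu(B_l)$. On each non-null $\Omega_l$, let $W_n$ follow Wiener measure conditioned on $\Phi_n^{-1}(B_l)$.

Then $W_n$ is a standard Wiener process. Since $\PP(Y_n\in B_l)\rightarrow\mu(B_l)$, the elements $Y_n$ and $\Phi_n(W_n)$ lie in the same $B_l$ with probability tending to one. Hence $\limsup_n\PP\{d(Y_n,\Phi_n(W_n))>\epsilon\}\leq\epsilon$. It remains to let $\epsilon=\epsilon_n$ tend to zero slowly enough.
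\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aalen, O.O. (1978). Nonparametric inference for a family of counting processes. \emph{Ann. Statist.} 6, 701--726.

Aalen, O.O. and Hoem, J.M. (1978). Random time changes for multivariate counting processes. \emph{Scand. Actuar. J.} 1978, 81--101.

Anscombe, F.J. (1952). Large-sample theory of sequential estimation. \emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

Beirlant, J., Vynckier, P. and Teugels, J.L. (1996). Tail index estimation, Pareto quantile plots, and regression diagnostics. \emph{J. Amer. Statist. Assoc.} 91, 1659--1667.

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. \emph{J. Statist. Plann. Inference} 202, 31--56.

Berti, P., Pratelli, L. and Rigo, P. (2007). Skorohod representation on a given probability space. \emph{Probab. Theory Related Fields} 137, 277--288.

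Bladt, M. and {\O}hlenschl{\ae}ger, C. (2024). Censored and extreme losses: functional convergence and applications to tail goodness-of-fit. arXiv:2408.05862.

Bladt, M. and Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction.} Springer.

Einmahl, J.H.J., Fils-Villetard, A. and Guillou, A. (2008). Statistics of extremes under random censoring. \emph{Bernoulli} 14, 207--227.

Gill, R.D. (1980). \emph{Censoring and Stochastic Integrals.} Mathematical Centre Tracts 124, Amsterdam.

H\'{a}jek, J. and R\'{e}nyi, A. (1955). Generalization of an inequality of Kolmogorov. \emph{Acta Math. Acad. Sci. Hungar.} 6, 281--283.

Hall, P. and Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application.} Academic Press.

Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3, 1163--1174.

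Kratz, M. and Resnick, S.I. (1996). The qq-estimator and heavy tails. \emph{Stochastic Models} 12, 699--724.

Meraghni, D., Necir, A. and Soltane, L. (2025). Nelson-Aalen tail product-limit process and extreme value index estimation under random censorship. Earlier version: arXiv:1502.03955.

Necir, A. (2026). Trimmed multivariate tail product-limit processes under random right censoring. arXiv:2612.32991.

Necir, A., Guesmia, N.E. and Meraghni, D. (2025). Weighted estimation of the tail index under right censorship: a unified approach based on Kaplan-Meier and Nelson-Aalen integrals. arXiv:2508.09289.

Necir, A., Guesmia, N.E. and Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Nelson, W. (1972). Theory and applications of hazard plotting for censored failure data. \emph{Technometrics} 14, 945--966.

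R\'{e}nyi, A. (1953). On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} 4, 191--231.

Worms, J. and Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. \emph{Extremes} 17, 337--358.

\endgroup
\end{document}
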